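# The classes of monotone and convex functions closed under inversion and projective substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous functions that are monotone, or convex, with respect to second-order cones (SOCs) are known to be the matrix-monotone, or matrix-convex, functions of order two. We prove a rigidity theorem of this kind whose hypotheses mention no ordered space, product or matrix. Consider a class of continuous functions on open intervals that contains the constants and $t$, and is closed under positive linear combinations, locally uniform limits, increasing Möbius substitutions and $f\mapsto-1/f$. If membership is a local property, then the class consists of all continuous functions, or of the continuous matrix-monotone functions of one order $n\in\{1,2,\dots,\infty\}$. Parallel rules characterize the matrix-convex functions. Without locality there is a continuum of monotone classes. Even then, each proper class of either kind lies in the matrix class of some order $n$, equals it if $n=\infty$, and otherwise contains every analytic germ whose $n\times n$ Hankel matrix is positive definite.

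*Keywords:* Second-order cone; Matrix-monotone function; Matrix-convex function; Möbius transformation; Hankel matrix

*Mathematics Subject Classifications:* 26A48; 26A51; 47A63; 90C25

## 1. Introduction

Let $\mathcal K^N=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{N-1}:\|x_2\|\le x_1\}$ be the second-order cone (SOC). Every $x\in\mathbb R^N$ has a spectral decomposition $x=\lambda_1u^{(1)}+\lambda_2u^{(2)}$ with $\lambda_i=x_1+(-1)^i\|x_2\|$, and a scalar function $f$ acts on it by
$$f^{\rm soc}(x)=f(\lambda_1)u^{(1)}+f(\lambda_2)u^{(2)}.$$
Chen [3] calls $f$ *SOC-monotone* or *SOC-convex* if this map is monotone or convex for the order of $\mathcal K^N$, for every $N$. His article supplies a few rules of calculus. Increasing affine functions are SOC-monotone, and $t^2$ is SOC-convex. On $(0,\infty)$, the function $-1/t$ is SOC-monotone and $1/t$ is SOC-convex. Both classes are stable under positive combinations and limits, and monotone functions may be composed. The aim of [3] was to learn how much of the matrix theory survives when the product is not associative.

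The question has since been studied one ordered structure at a time. The continuous SOC-monotone and SOC-convex functions are the matrix-monotone and matrix-convex functions of order two [4,15]. Symmetric cones are treated in [2,10] and $C^*$-algebras in [14], again in terms of matrix classes. This leaves a more basic question. *Do these rules of calculus allow any notion of monotonicity or convexity other than the matrix ones?* For instance, is there one between ordinary convexity and SOC-convexity?

In this article we show that there is no other local one. We call a class of continuous functions *admissible* if it contains the basic polynomials and is closed under positive combinations, limits, projective substitutions and inversion. Definition 2.1 gives the monotone and the convex version. Our main result, Theorem 4.2, says that an admissible class with local membership consists of all continuous functions or is the matrix class of exactly one order $n\in\{1,2,\dots,\infty\}$. Thus the discrete hierarchy of matrix sizes is forced by scalar rules.

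Theorem 4.1 needs no locality. It says that an admissible class which lies in the matrix class of order $n\ge1$, but not in that of order $n+1$, contains every analytic germ satisfying the order-$n$ Hankel condition strictly. Examples show that locality is needed for the global statement and that the closure rules matter. Among local admissible classes, we also identify the SOC classes and determine when the smoothness property and Conjecture 4.2 proposed in [3] hold.

The closest earlier work that we know is Loewner's [12,13]. He studied the matrix-monotone classes as transformation semigroups containing the projective group, and singled out the class of infinite order by a minimality property. Convex cones closed under inversion also appear, for positive real functions, in [5]. In our setting the infinite order is the easy case, and the new content concerns the finite orders. We use the Hankel criteria due to Dobsch and Donoghue [6] for monotonicity, and to Hansen and Tomiyama [8] and Heinävaara [9] for convexity. Lemma 3.5 is related to the inverse step of the Schur–Pick algorithm (see [11]). The absorption and blow-up arguments below adapt standard devices of elliptic regularity theory.

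The main difficulty is that an admissible class is not assumed to be described by differential inequalities. We therefore study all linear inequalities that it satisfies on short intervals. Their generating functions obey a uniform doubling estimate, and so become polynomials as the interval shrinks. Inversion then bounds the degree by $2n-2$.

Throughout, $J$ is an open interval and "smooth" means $C^\infty$. We write $A\succeq0$ ($A\succ0$) for a positive semidefinite (definite) matrix, and $\hat u(\xi)=\int u(s)e^{-i\xi s}\,ds$. The letter $K$ denotes positive constants that may change from line to line.

## 2. Admissible classes and related properties

Fix $d\in\{1,2\}$, where $d=1$ stands for monotonicity and $d=2$ for convexity. Real polynomials of degree less than $d$ are called *trivial*. A *class* $\mathcal C$ assigns to every $J$ a set $\mathcal C(J)$ of continuous real functions on $J$, called its *members*.

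**Definition 2.1** A class $\mathcal C$ is *admissible of type $d$* if the following hold.

- **(A1)** Each $\mathcal C(J)$ is a convex cone containing $t^d$ and the trivial functions.
- **(A2)** If $f:J\to\mathbb R$ is, on every compact interval $I\subset J$, a uniform limit of members whose domains contain $I$, then $f\in\mathcal C(J)$.
- **(A3)** Let $\varphi(t)=(at+b)/(ct+e)$ map $J'$ into $J$, where $ae-bc>0$ and $ct+e>0$ on $J'$. If $f\in\mathcal C(J)$, then $(ct+e)^{d-1}f(\varphi(t))\in\mathcal C(J')$.
- **(A4)** If $f\in\mathcal C(J)$ and $f<0$ on $J$, then $-1/f\in\mathcal C(J)$. For $d=1$, the same is required when $f>0$ on $J$.

The class is *local* if a function is a member whenever it is a member near each point of its domain.

Condition (A3) includes restriction to subintervals. By (A1)–(A3) and Riemann sums, mollifications of members are members on slightly smaller intervals. Hence every member is a limit of smooth members.

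For $n\ge1$, let $\mathcal L_n=\mathcal L_n^d$ be the class of continuous functions that are monotone ($d=1$) or convex ($d=2$) on $n\times n$ Hermitian matrices. Let $\mathcal L_0$ be the class of all continuous functions, and put $\mathcal L_\infty=\bigcap_n\mathcal L_n$. The *order* of $\mathcal C$ is $\sup\{n:\mathcal C\subset\mathcal L_n\}$.

For sufficiently differentiable $f$, define a linear functional on polynomials in $y$, and its Hankel matrices, by
$$m_{f,t}(y^k)=\frac{f^{(k+d)}(t)}{(k+d)!},\qquad H_n(f,t)=\big[m_{f,t}(y^{i+j})\big]_{i,j=0}^{n-1}.$$
Write $m_f=m_{f,0}$. Thus $H_n(f,t)\succeq0$ means that $m_{f,t}(q^2)\ge0$ for all real polynomials $q$ of degree less than $n$. For $x\in\mathbb R$ and $r>0$, put
$$k_x(t)=\frac{t^d}{1-xt},\qquad (V_{x,r}f)(t)=r^{-d}(1-xt)^{d-1}f\Big(\frac{rt}{1-xt}\Big).$$
The map $V_{x,r}$ preserves trivial functions, and direct computation gives
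$$V_{x,r}k_y=k_{x+ry},\qquad V_{x,r}t^{j+d}=\frac{r^j}{j!}\,\partial_x^jk_x,\qquad m_{V_{x,r}f}(p)=m_f\big(p(x+ry)\big).\tag{1}$$

We use the following known facts. Parts (a) and (b) are in [9, Theorems 5, 7, 20, 25 and Corollaries 9, 21]. Parts (c) and (d) are in [1, Section V.4].

**Property 2.1**

(a) For $1\le n<\infty$, a function of class $C^{2n+d-2}$ belongs to $\mathcal L_n$ if and only if $H_n(f,t)\succeq0$ for all $t$. The class $\mathcal L_n$ is local.

(b) For $2\le n<\infty$, we have $f\in\mathcal L_n$ if and only if $f\in C^{2n+d-4}$, the derivative $f^{(2n+d-4)}$ is convex, and $H_n(f,t)\succeq0$ almost everywhere.

(c) Every $f\in\mathcal L_\infty(-1,1)$ is a trivial function plus $\int_{-1}^1k_x\,d\mu(x)$, for a finite positive measure $\mu$.

(d) A real analytic function on an interval that continues to the upper half-plane with nonnegative imaginary part belongs to $\mathcal L^1_\infty$.

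**Lemma 2.1** *Let $\mathcal C$ be admissible.*

(a) *$k_x$ is a member on every interval where $1-xt>0$.*

(b) *For every bounded $J$ and every $n\ge1$, there is an analytic $\omega\in\mathcal C(J)$ with $H_n(\omega,t)\succ0$ on $J$.*

(c) *Let $d=2$. If $f\in\mathcal C(J)$ is negative and $\ell$ is affine and positive on $J$, then $-\ell^2/f\in\mathcal C(J)$.*

*Proof* (a) We have $k_x=V_{x,1}t^d$.

(b) Take $\omega=\sum_{i=1}^nk_{x_i}$ with distinct small $x_i$. Then
$$m_{\omega,t}(p)=\sum_{i=1}^n(1-x_it)^{-d-1}\,p\Big(\frac{x_i}{1-x_it}\Big),$$
and the $n$ evaluation points are distinct.

(c) Choose $\varphi$ as in (A3) with denominator $\ell$. The map $g\mapsto\ell\cdot(g\circ\varphi)$ is a bijection from $\mathcal C(\varphi(J))$ onto $\mathcal C(J)$, because its inverse has the same form. If it sends $g$ to $f$, then it sends $-1/g$ to $-\ell^2/f$. ■

**Proposition 2.1** *The classes $\mathcal L_n$, $0\le n\le\infty$, are admissible, local and pairwise distinct.*

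*Proof* For admissibility and locality it suffices to consider $1\le n<\infty$. Conditions (A1) and (A2) are clear. Condition (A4) holds because $-1/t$ is operator monotone on each half-line and operator convex on $(-\infty,0)$.

Near any point, a substitution in (A3) is a positive multiple of some $V_{x,r}$ composed with translations. So (A3) follows for smooth functions from (1) and Property 2.1(a), and in general by mollification. Locality is part of Property 2.1(a).

Finally, take a polynomial with $H_n(f,0)\succ0$ and $m_f(y^{2n})<0$. Near $0$ it belongs to $\mathcal L_n\setminus\mathcal L_{n+1}$. ■

**Proposition 2.2** *An admissible class of order $n=0$ or $n=\infty$ equals $\mathcal L_n$.*

*Proof* By Property 2.1(c) and Lemma 2.1(a), every admissible class contains $\mathcal L_\infty(-1,1)$. By (A2) and (A3), it contains $\mathcal L_\infty$. This settles $n=\infty$.

If $n=0$, some smooth member has $f^{(d)}(t_0)<0$. Translate $t_0$ to $0$ and subtract the trivial part of the Taylor expansion. Letting $r\to0$ in $V_{0,r}f$ shows that $-t^d$ is a member. Hence $\pm k_x$ are members where $1-xt>0$. Differentiation in $x$ at $0$ shows that all polynomials are members, and Weierstrass' theorem finishes the proof. ■

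## 3. Admissible classes of finite order

In this section, $\mathcal C$ is admissible of order $n$, where $1\le n<\infty$. Constants may depend on $\mathcal C$.

We first show that a single function dominates all monomials, at exponential cost. On $(-1,1)$, use the variables
$$\tau=e^s=\frac{1+t}{1-t},\qquad t=\tanh\frac s2,$$
and put
$$F(t)=(t-1)^{d-1}\tau^{1/2},\qquad \gamma(s)=2\cosh\frac s2=\frac2{\sqrt{1-t^2}}.$$
Thus $F$ is $\sqrt{(1+t)/(1-t)}$ or $-\sqrt{1-t^2}$, and $F\in\mathcal L_\infty(-1,1)$. Define
$$\mathcal U=\{u\in C(\mathbb R):F(t)u(s)\in\mathcal C(-1,1)\}.$$
By (A3), $u\in\mathcal U$ if and only if $(-1)^{d-1}\tau^{1/2}u(\log\tau)\in\mathcal C(0,\infty)$. Therefore $\mathcal U$ is a translation-invariant convex cone, closed under locally uniform limits.

**Lemma 3.1**

(a) *$1/\gamma\in\mathcal U$ and $1\in\mathcal U$.*

(b) *If $u\in\mathcal U$ is positive, then $u/(1+\gamma u)\in\mathcal U$.*

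(c) *A smooth member $f$ defined near $[-1,1]$ can be written on $(-1,1)$ as $f=p+Fu$, with $p$ trivial, $u\in\mathcal U$ and $0\le u\le K_f/\gamma$.*

*Proof* (a) The function $(-1)^{d-1}\tau/(1+\tau)$ differs from $k_{-1}(\tau)$ by a trivial function, so $1/\gamma\in\mathcal U$. Integrating all its translates gives a positive constant.

(b) Suppose that $h>0$ and $(-1)^{d-1}h\in\mathcal C(0,\infty)$, and let $\ell$ be $1$ or $\tau$. Then $(1/h+1/\ell)^{-1}$ has the same two properties. For $d=1$, this follows from (A1) and (A4). For $d=2$, it follows from Lemma 2.1(c) and
$$-(1/h+1/\ell)^{-1}=\ell^2/(h+\ell)-\ell.$$
Start from $h=\tau^{1/2}u$ and use both choices of $\ell$ in turn. The result is $(1/h+1+1/\tau)^{-1}=\tau^{1/2}u/(1+\gamma u)$.

(c) For $d=1$, take $p=f(-1)$. Since $f$ is nondecreasing, $0\le f-p\le K_f(1+t)$. For $d=2$, let $p$ interpolate $f$ at $\pm1$. Since $f$ is convex, $0\le p-f\le K_f(1-t^2)$. Now divide by $F$. ■

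For $\xi\ge0$, let $M(\xi)$ be the largest $a\in[0,1]$ such that $1+a\cos(\xi s+\alpha)\in\mathcal U$ for all real $\alpha$.

**Lemma 3.2**

(a) *If $u\in\mathcal U$ and $0\le u\le K/\gamma$, then $|\hat u(\xi)|\le\hat u(0)M(\xi)$. In particular, $M(\xi)\ge1/\cosh(\pi\xi)$.*

(b) *There is $c\in(0,1)$ such that $M(\xi+\eta)\ge cM(\xi)M(\eta)$ for all $\xi,\eta\ge0$.*

*Proof* (a) The convolution of $u$ with the nonnegative function $1+\cos(\xi s+\alpha)$ lies in $\mathcal U$. It equals $\hat u(0)+\operatorname{Re}\big(\hat u(\xi)e^{i(\xi s+\alpha)}\big)$, which proves the inequality. The Fourier transform of $1/\gamma$ is $\pi/\cosh(\pi\xi)$.

(b) Put $a=M(\xi)/4$, $b=M(\eta)/4$ and $\Phi(s,v)=v/(1+\gamma(s)v)$. By convexity and Lemma 3.1(b),
$$u_{\alpha\beta}(s)=\Phi\big(s,\,1+a\cos(\xi s+\alpha)+b\cos(\eta s+\beta)\big)$$
lies in $\mathcal U$. Since $0\le u_{\alpha\beta}\le1/\gamma$, part (a) gives $|\hat u_{\alpha\beta}(\xi+\eta)|\le\pi M(\xi+\eta)$.

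Let $\mathbb E$ denote the average over $\alpha,\beta\in[0,2\pi]$, and put $v=1+a\cos\alpha+b\cos\beta$. Shifting the angles, using evenness, and integrating by parts in each angle, we obtain
$$\begin{aligned}\mathbb E\big[e^{-i(\alpha+\beta)}\hat u_{\alpha\beta}(\xi+\eta)\big]&=\int\mathbb E\big[\Phi(s,v)\cos\alpha\cos\beta\big]\,ds\\&=ab\int\mathbb E\big[\Phi_{vv}(s,v)\sin^2\alpha\sin^2\beta\big]\,ds.\end{aligned}$$
Here $\frac12\le v\le\frac32$, so $\Phi_{vv}=-2\gamma/(1+\gamma v)^3\le-2\gamma/(1+\frac32\gamma)^3$. The last integral is therefore at most a negative absolute constant, which proves (b). ■

**Lemma 3.3** *There are $\theta\in(0,\pi)$ and $c'>0$ such that $M(\xi)\ge c'e^{-\theta\xi}$ for all $\xi\ge0$.*

*Proof* Suppose that $cM(\xi_0)>e^{-\pi\xi_0}$ for some $\xi_0>0$, and write $cM(\xi_0)=e^{-\theta\xi_0}$. Then $0<\theta<\pi$. For $\xi=j\xi_0+\eta$ with $j\ge0$ an integer and $0\le\eta<\xi_0$, Lemma 3.2 gives
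$$M(\xi)\ge e^{-\theta j\xi_0}M(\eta)\ge e^{-\theta\xi}/\cosh(\pi\xi_0),$$
as required.

It remains to exclude the case where $M(\xi)\le c^{-1}e^{-\pi\xi}$ for all $\xi>0$. In that case, Lemma 3.2(a) and Fourier inversion show that the function $u$ of Lemma 3.1(c) is holomorphic in $|\operatorname{Im}s|<\pi$. Hence:

$(*)$ every smooth member continues holomorphically from each relatively compact open subinterval $I$ of its domain to $I\cup(\mathbb C\setminus\mathbb R)$.

Let $f$ be a smooth member defined near $0$, and let $\operatorname{Im}z>0$.

Suppose that $d=1$ and $f$ is not constant. If $f(z)$ were real, then $-1/(f-f(z))$ would be a smooth member on some subinterval, with a pole at $z$. This contradicts $(*)$. So $\operatorname{Im}f$ has constant sign in the upper half-plane. The sign is positive because $f'>0$ somewhere on the interval.

Suppose that $d=2$, and let $p$ be the real affine function with $p(z)=f(z)$. If $f(0)<p(0)$, then $-1/(f-p)$ is a smooth member near $0$ with a pole at $z$, again contradicting $(*)$. Hence
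$$\operatorname{Im}\frac{f(z)-f(0)}z=\big(p(0)-f(0)\big)\operatorname{Im}\frac1z\ge0.$$

In both cases, $\sum_km_f(y^k)z^{k+1}$ continues to the upper half-plane with nonnegative imaginary part. Property 2.1(d) and (a) give $H_j(f,0)\succeq0$ for all $j$. By translation and mollification, $\mathcal C\subset\mathcal L_\infty$. This contradicts $n<\infty$. ■

**Proposition 3.1** *There is $K$ such that $K^{j+1}F\pm t^{j+d}\in\mathcal C(-1,1)$ for all $j\ge0$.*

*Proof* Polynomial division gives $t^{j+d}=p_j+(t-1)^{d-1}(1+t)q_j(t)$. Here $p_j$ is trivial, and $q_j$ has degree $j$ and coefficients in $\{0,\pm1\}$. Thus $t^{j+d}=p_j+Fu_j$, where
$$u_j(s)=\frac{q_j(\tanh(s/2))}{\cosh(s/2)}.$$
Fix $\theta'\in(\theta,\pi)$. In the strip $|\operatorname{Im}s|\le\theta'$, we have $|u_j(s)|\le K^{j+1}e^{-|\operatorname{Re}s|/2}$. Shifting the line of integration yields $|\hat u_j(\xi)|\le K^{j+1}e^{-\theta'\xi}$ for $\xi\ge0$. By Lemma 3.3,
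$$\frac{e^{\theta\xi}}{c'}|\hat u_j(\xi)|\pm\operatorname{Re}\big(\hat u_j(\xi)e^{i\xi s}\big)\in\mathcal U.$$
Integration against $d\xi/\pi$ over $(0,\infty)$ gives $K^{j+1}\pm u_j\in\mathcal U$. ■

The next two lemmas provide a member that fails the test of order $n+1$, and a way to multiply it approximately by squares.

**Lemma 3.4** *There are $g\in\mathcal C(-1,1)$ and $q(y)=\prod_{i=1}^n(y-y_i)$, with all $y_i\in[-1,1]$, such that $g$ is holomorphic in $|t|<2$, $g(t)=O(t^d)$, and $m_g(q^2)<0$.*

*Proof* Since $\mathcal C\not\subset\mathcal L_{n+1}$, mollification and an affine substitution give a smooth member $f$ near $[-1,1]$ with $H_{n+1}(f,0)\not\succeq0$. Write $f=p+Fu$ as in Lemma 3.1(c), and convolve the bounded smooth function $u$ with a narrow Gaussian. This gives an analytic member on $(-1,1)$ whose derivatives at $0$, up to any fixed order, are as close to those of $f$ as we wish. Adding a small multiple of $\omega$, we get an analytic member $g$ with $H_n(g,0)\succ0$ and $H_{n+1}(g,0)\not\succeq0$.

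Let $q$ be the monic polynomial of degree $n$ that is $m_g$-orthogonal to all polynomials of lower degree. Then $m_g(q^2)<0$, since otherwise $H_{n+1}(g,0)\succeq0$. The zeros of $q$ are real. Indeed, a factorization $q=((y-a)^2+b^2)q_1$ with $b\ne0$ would give
$$0=m_g(qq_1)=m_g\big((y-a)^2q_1^2\big)+b^2m_g(q_1^2)>0.$$
Finally, subtract the trivial part of $g$ and replace $g$ by $V_{0,r}g$ with $r$ small. By (1), this multiplies the zeros of $q$ by $r$. ■

**Lemma 3.5** *Given $j\ge0$ and $A\ge1$, there are $K,\nu>0$, depending only on $j$ and $A$, with the following property. Let $\Omega\subset\{|t|\le2\}$ be a compact set containing $J$. Let $f$ be holomorphic near $\Omega$, with $|f|\le A$ on $\Omega$ and $f\in\mathcal C(J)$. Let*
$$Q(t)=\prod_{i=1}^j(1-a_it),\qquad a_i\in[-A,A],\qquad 1-a_it>0\text{ on }J.$$
*Then for every $\eta\in(0,1)$ there is a member*
$$P+Q^2f+E\in\mathcal C(J),$$
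*where $P$ is a real polynomial of degree less than $2j+d$ with coefficients bounded by $K\eta^{-\nu}$, and $E$ is holomorphic near $\Omega$ with $|E|\le\eta$ on $\Omega$.*

*Proof* Let $G\in\mathcal C(J)$ and $\ell=1-at>0$ on $J$. Put $(P_0,\beta)=(t,a\ell)$ if $d=1$, and $(P_0,\beta)=(\ell^2,-1)$ if $d=2$. We claim that, if $\varepsilon>0$ and $1+\varepsilon\beta G>0$ on $J$, then
$$\frac{P_0}{\varepsilon}+\frac{\ell^2G}{1+\varepsilon\beta G}=\frac{P_0}{\varepsilon}+\ell^2G-\frac{\varepsilon\beta\ell^2G^2}{1+\varepsilon\beta G}\in\mathcal C(J).\tag{2}$$
For $d=2$, this function is $\varepsilon^{-1}\ell^2/(1-\varepsilon G)$, and Lemma 2.1(c) applies. For $d=1$, it is $\varepsilon^{-1}h/(1+ah)$, where $h=k_a+\varepsilon G$ is a member and $1+ah=(1+\varepsilon\beta G)/\ell>0$. The case $a=0$ is clear. Otherwise $h/(1+ah)=a^{-1}-a^{-2}/(h+a^{-1})$, and (A4) applies.

Now argue by induction on $j$, the case $j=0$ being immediate. Let $G$ be the member obtained for $j-1$ factors with error at most $\eta/(2(1+2A)^2)$. Then $|G|\le\Gamma:=K\eta^{-\nu}$ on $\Omega$, where we may take $\Gamma\ge1$. Apply (2) with $a=a_j$ and
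$$\varepsilon=\frac{\eta}{4A(1+2A)^3\Gamma^2}.$$
On $\Omega$ we have $|\varepsilon\beta G|\le\frac12$, and the last term of (2) is at most $\eta/2$ in modulus. The old error, multiplied by $\ell^2$, is also at most $\eta/2$. The new polynomial $P_0/\varepsilon+\ell^2P$ satisfies the required bounds. ■

We now turn to the linear inequalities satisfied by $\mathcal C$. For $W>0$, put $I_W=(-1/W,1/W)$. Let $\mathcal D_W$ be the set of real measures $L$ with compact support in $I_W$ such that $L(f):=\int f\,dL\ge0$ for all $f\in\mathcal C(I_W)$. Such a measure annihilates the trivial functions. Its *transform*
$$\rho(z)=L(k_z)=\sum_{j\ge0}L(t^{j+d})z^j$$
is holomorphic in $|z|<W$ and nonnegative on $(-W,W)$. It vanishes identically only if $L=0$.

**Lemma 3.6** *There is $B\ge1$ such that the following hold for all $W>0$ and $L\in\mathcal D_W$.*

(a) *If $x\in\mathbb R$, $h>0$ and $|x|+h<W$, then for all $j\ge0$,*
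$$\frac{h^j|\rho^{(j)}(x)|}{j!}\le B^{j+1}\max_{[x-h,x+h]}\rho.$$

(b) *Let $\Delta\subset\{|z|<W\}$ be a finite union of disjoint closed disks with $0\in\operatorname{int}\Delta$. Put $\Omega=\{0\}\cup\{t:1/t\notin\operatorname{int}\Delta\}$. If $G$ is holomorphic near $\Omega$, then*
$$L(G)=\frac1{2\pi i}\oint_{\partial\Delta}\rho(z)\,z^{d-1}G(1/z)\,dz.$$

*Proof* (a) The map $V_{x,h}$ sends $\mathcal C(-1,1)$ into $\mathcal C(I_W)$. Let $\mu$ represent $F$ as in Property 2.1(c). Applying $L\circ V_{x,h}$ to Proposition 3.1 and using (1), we get
$$\frac{h^j|\rho^{(j)}(x)|}{j!}\le K^{j+1}\int_{-1}^1\rho(x+hy)\,d\mu(y).$$

(b) The function $z^{d-1}G(1/z)$ is holomorphic outside $\Delta$, with a polynomial part of degree less than $d$ at infinity. Cauchy's formula for the exterior of $\Delta$ gives, for $t\in I_W$,
$$G(t)=p(t)+\frac1{2\pi i}\oint_{\partial\Delta}k_z(t)\,z^{d-1}G(1/z)\,dz,\qquad\deg p<d.$$
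Now apply $L$. ■

The following estimate is the central step. Its constant is independent of the measure.

**Proposition 3.2** *There are $W_0>2$ and $D\ge1$ such that, for all $W\ge W_0$ and $L\in\mathcal D_W$,*
$$\max_{|z|\le2}|\rho(z)|\le D\max_{|z|\le1}|\rho(z)|.$$

*Proof* Put $X=4B+1$, $W_0=X+2$ and $S=\max_{|z|\le1}|\rho|$. We may assume that $L\ne0$. Take real $x,h,r$ with
$$1\le|x|\le X,\qquad0<h\le1,\qquad0<r\le h/(4B),$$
and put $R=\max_{[x-h,x+h]}\rho$. The constants below do not depend on $W,L,x,h,r$.

Let $\Delta=\{|z|\le\frac12\}\cup\{|z-x|\le r\}$, and let $\Omega$ be as in Lemma 3.6(b). With $g$ and $y_i$ from Lemma 3.4, set
$$f=r^dV_{x,r}g\in\mathcal C(I_W),\qquad Q(t)=\prod_{i=1}^n\big(1-(x+ry_i)t\big).$$
On $\Omega$ we have $|t|\le2$ and $|rt/(1-xt)|\le1$, so $|f|\le K$ there. Lemma 3.5 with $\eta=r^{2n+d}$ gives
$$0\le L(P)+L(Q^2f)+L(E).\tag{3}$$

On the circle $|z-x|=r$, Lemma 3.6(a) gives $|\rho(z)-\rho(x)|\le2B^2(r/h)R$. On this circle, therefore,
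$$|\rho(z)|\le KR,\qquad|z^{-2n}\rho(z)-x^{-2n}\rho(x)|\le K(r/h)R.\tag{4}$$
Cauchy's estimates and Lemma 3.6(b) now yield
$$|L(P)|\le K\eta^{-\nu}S,\qquad|L(E)|\le K\eta(S+rR).$$

In the contour integral for $L(Q^2f)$, the circle $|z|=\frac12$ contributes at most $KS$. On the other circle, write $z=x+ry$ with $|y|=1$. Then
$$Q(1/z)=r^nz^{-n}q(y),\qquad z^{d-1}f(1/z)=r^{d-1}\sum_{j\ge0}g_jy^{-j-1},$$
where $g_j=g^{(j+d)}(0)/(j+d)!$. By (4), this circle contributes
$$r^{2n+d}\Big(m_g(q^2)\,x^{-2n}\rho(x)+O(rR/h)\Big).$$
Since $m_g(q^2)<0$, inequality (3) implies
$$\rho(x)\le K(r/h)R+Kr^{-\sigma}S$$
for a fixed exponent $\sigma>0$. Taking $r$ to be a small fixed multiple of $h$, we obtain
$$\rho(x)\le\tfrac14\max_{[x-h,x+h]}\rho+Kh^{-\sigma}S\qquad(|x|\le X,\ 0<h\le1).\tag{5}$$
For $|x|<1$, this holds trivially with $K\ge1$.

Next we absorb the first term of (5). Let $x_0\in(-X,X)$ maximize $(X-|x|)^\sigma\rho(x)$ on $[-X,X]$. Fix $\kappa\in(0,1/X]$ with $(1-\kappa)^{-\sigma}\le2$, and take $h=\kappa(X-|x_0|)$. By maximality, $\rho\le2\rho(x_0)$ on $[x_0-h,x_0+h]$. So (5) gives
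$$(X-|x_0|)^\sigma\rho(x_0)\le2K\kappa^{-\sigma}S.$$
Hence $\rho\le KS$ on $[-4B,4B]$.

Finally, Lemma 3.6(a) with $x=0$ and $h=4B$ gives $|\rho^{(j)}(0)|/j!\le K4^{-j}S$. Summing the Taylor series on $|z|\le2$ completes the proof. ■

## 4. Characterization of admissible classes

We can now prove the two main results. The first does not assume locality.

**Theorem 4.1** *Let $\mathcal C$ be admissible of type $d\in\{1,2\}$ and order $n$, so that $\mathcal C\subset\mathcal L_n$.*

(a) *If $n=0$ or $n=\infty$, then $\mathcal C=\mathcal L_n$.*

(b) *If $1\le n<\infty$, then every $f$ that is real analytic near $t_0$ and satisfies $H_n(f,t_0)\succ0$ is a member on some neighbourhood of $t_0$.*

*Proof* Part (a) is Proposition 2.2. For (b), take $t_0=0$ and suppose that $f\notin\mathcal C(I_W)$ for all large $W$. The cone $\mathcal C(I_W)$ is closed in the Fréchet space $C(I_W)$, whose dual consists of the compactly supported measures. By the Hahn–Banach theorem, there is $L_W\in\mathcal D_W$ with $L_W(f)<0$. Normalize its transform by $\max_{|z|\le1}|\rho_W|=1$.

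The functional $L_W\circ V_{0,\lambda}$ belongs to $\mathcal D_{W/\lambda}$ and has transform $\rho_W(\lambda z)$. Repeated use of Proposition 3.2 gives
$$\max_{|z|\le2^k}|\rho_W|\le D^k\qquad\text{whenever }2^kW_0\le W.$$
By Montel's theorem, along a sequence $W\to\infty$ the transforms converge locally uniformly to an entire function $\rho$ of polynomial growth. Thus $\rho$ is a polynomial. It is nonzero by the normalization, and it is nonnegative on $\mathbb R$. Let its degree be $2j$.

Lemma 3.6(b), applied to one large disk, shows that $L_W(G)\to m_G(\rho)$ for every $G$ analytic near $0$. Consequently
$$m_f(\rho)\le0,\qquad m_G(\rho)\ge0\ \text{ for every analytic member }G\text{ near }0.\tag{6}$$

Suppose that $j<n$. Then $\rho$ is a nonzero sum of squares of polynomials of degree less than $n$. So $m_f(\rho)>0$, contrary to (6).

Suppose that $j\ge n$. Apply (6) to $V_{0,\lambda}G$, divide by $\lambda^{2j}$, and let $\lambda\to\infty$. We find that the coefficient of $t^{2j+d}$ is nonnegative in every analytic member near $0$.

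Now take any real $a_1,\dots,a_j$. Apply Lemma 3.5 to the function $g$ of Lemma 3.4, with $\Omega$ the closed unit disk and $J$ a small interval about $0$. The polynomial $P$ does not contribute to the coefficient of $t^{2j+d}$, and $E$ contributes at most $\eta$ in modulus. Letting $\eta\to0$, we get
$$m_g\Big(\prod_{i=1}^j(y-a_i)^2\Big)\ge0.$$
Choose $a_i=y_i$ for $i\le n$ and $a_i=a$ for $i>n$. Divide by $a^{2(j-n)}$ and let $a\to\infty$. This gives $m_g(q^2)\ge0$, contrary to Lemma 3.4. ■

**Theorem 4.2** *For each $d\in\{1,2\}$, the local admissible classes of type $d$ are exactly*
$$\mathcal L_0\supsetneq\mathcal L_1\supsetneq\mathcal L_2\supsetneq\cdots\supsetneq\mathcal L_\infty.$$

*Proof* By Propositions 2.1 and 2.2, it remains to show that a local admissible class $\mathcal C$ of order $1\le n<\infty$ contains $\mathcal L_n$.

Let $f\in\mathcal L_n(J)$, and let $I\subset J$ be a compact interval. Mollify $f$ and add a small positive multiple of $\omega$. The result is smooth, is close to $f$ on $I$, and has $H_n\succ0$ on $I$. Approximating it in $C^{2n}(I)$, we obtain polynomials that have $H_n\succ0$ on $I$ and converge uniformly to $f$ there.

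By Theorem 4.1 and locality, these polynomials are members on the interior of $I$. Since $I$ is arbitrary, (A2) gives $f\in\mathcal C(J)$. ■

The smallest local admissible class containing a function of $\mathcal L_n\setminus\mathcal L_{n+1}$ has order $n$. So any one such function generates the whole class.

**Corollary 4.1** *If $0\le n<\infty$ and $f\in\mathcal L_n(J)\setminus\mathcal L_{n+1}(J)$, then the smallest local admissible class containing $f$ is $\mathcal L_n$.*

By [4,15], the continuous SOC-monotone and SOC-convex functions form the classes $\mathcal L^1_2$ and $\mathcal L^2_2$. They can now be described without reference to the cone. The excluded functions below are those of [3, Examples 3.2 and 3.3].

**Corollary 4.2** *Let $\mathcal C$ be a local admissible class of type $d$ that does not contain $t^{d+1}$ on $(0,\infty)$. Then $\mathcal C$ lies in the SOC class $\mathcal L_2^d$. It equals that class if and only if some member is not of class $C^{d+2}$.*

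*Proof* Since $t^{d+1}\in\mathcal L_1(0,\infty)$, we have $\mathcal C=\mathcal L_n$ with $n\ge2$. By Property 2.1(b), $\mathcal L_3\subset C^{d+2}$. By the same property, the function equal to $k_0$ for $t\le0$ and to $k_1$ for $0\le t<1$ lies in $\mathcal L_2$. It is not of class $C^{d+1}$. ■

Chen [3] asked whether SOC-monotone functions are smooth, and conjectured that a nonnegative function on the half-line is SOC-monotone exactly when it is SOC-concave. The conjecture was disproved in [4]. Among local admissible classes, both properties single out the infinite order.

**Corollary 4.3**

(a) *A local admissible class consists of smooth functions if and only if it is $\mathcal L_\infty$.*

(b) *Let $\mathcal M$ and $\mathcal C$ be local admissible classes of types $1$ and $2$, both of positive order. The equivalence $f\in\mathcal M\Leftrightarrow-f\in\mathcal C$ holds for all continuous $f:(0,\infty)\to(0,\infty)$ if and only if both orders are infinite.*

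*Proof* (a) Members of $\mathcal L_\infty$ are analytic. For $1\le n<\infty$, the nonsmooth function $\omega+|t|^{2n+3}$ lies in $\mathcal L_n\subset\mathcal L_0$ near $0$.

(b) Write $\mathcal M=\mathcal L^1_m$ and $\mathcal C=\mathcal L^2_n$. For $m=n=\infty$, the equivalence is classical [1, Theorem V.2.5]. Otherwise, note that all type-1 Hankel matrices of $\sqrt t$ and all type-2 Hankel matrices of $-\sqrt t$ are positive definite, because the representing measure of $\sqrt t$ has infinite support. Let $f=\sqrt t+\psi$, with $\psi$ smooth and supported in $[1,2]$.

If $m\le n$, take $\psi$ small in $C^{2m-1}$ and such that $f^{(2m)}>0$ somewhere. Then $f\in\mathcal M$ and $-f\notin\mathcal C$. If $m>n$, take $\psi$ small in $C^{2n}$ and such that $f^{(2n+1)}<0$ somewhere. Then $-f\in\mathcal C$ and $f\notin\mathcal M$. ■

Theorem 4.1 also applies to ordered functional calculi with no assumption of self-duality, finite dimension or a product. Let $V$ be a real normed space ordered by a closed convex cone, and fix $e\in V$ and $\mathcal X\subset V$. Suppose that each $x\in\mathcal X$ has a nonempty compact spectrum $\operatorname{sp}(x)\subset\mathbb R$ and a bounded linear map $f\mapsto f(x)$ from $C(\operatorname{sp}(x))$ to $V$ with values in $\mathcal X$. Suppose also that
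$$1(x)=e,\qquad t(x)=x,\qquad\operatorname{sp}(f(x))=f(\operatorname{sp}(x)),\qquad g(f(x))=(g\circ f)(x).$$
Call $f\in C(J)$ *monotone for this calculus* if $x\preceq y$ implies $f(x)\preceq f(y)$ whenever $x,y\in\mathcal X$ have spectra in $J$.

**Corollary 4.4** *If $-1/t$ on $(0,\infty)$ is monotone for such a calculus, then its monotone functions form an admissible class of type $1$. Hence Theorem 4.1 applies to this class, and the class equals some $\mathcal L^1_n$ if it is local.*

*Proof* Linearity and boundedness give (A1) and (A2). The class is closed under restriction and composition. Replacing $x,y$ by $-y,-x$ shows that $-1/t$ is also monotone on $(-\infty,0)$. Every increasing Möbius map on an interval is composed of increasing affine maps and $-1/t$. This gives (A3) and (A4). ■

The next example shows that locality cannot be dropped from Theorem 4.2, and that the neighbourhood in Theorem 4.1(b) is needed.

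*Example 4.1* Fix $0<\kappa<1$. Let $\mathcal C_\kappa(J)$ consist of the continuous $f$ for which
$$\tau\mapsto f\Big(\frac{\alpha+\beta\tau^\kappa}{1+\tau^\kappa}\Big)$$
is operator monotone on $(0,\infty)$ for all $\alpha<\beta$ in $J$. These are pairwise distinct admissible classes of type $1$ and order $1$.

To see this, note that (A1), (A2) and (A4) are inherited from $\mathcal L^1_\infty$. A substitution in (A3) only changes $\alpha,\beta$ and rescales $\tau$. We claim that, for $p>0$, the power $t^p$ lies in $\mathcal C_\kappa(0,\infty)$ exactly when $p\le1/\kappa$.

For $0<\alpha<\beta$, the inner function maps the upper half-plane into the sector $0<\arg z<\kappa\pi$. This gives sufficiency by Property 2.1(d). Taking $\alpha=1/\beta$, rescaling $\tau$, and letting $\beta\to\infty$ shows that $\tau^{\kappa p}$ must be operator monotone. This gives necessity. The order is $1$ because all members are nondecreasing and $t^p\notin\mathcal L^1_2$ for $p>1$.

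*Example 4.2* Theorem 4.2 also fails if inversion, projective substitution or addition is omitted.

(a) Consider the $f\in\mathcal L_2$ that satisfy $m_{f,t}((y-x)^4)\ge0$ for all real $x$, in the sense of distributions in $t$. For either $d$, this class is local and, by (1), satisfies (A1)–(A3). It lies strictly between $\mathcal L_3$ and $\mathcal L_2$. Strictness is shown near $0$ by polynomials for which $(m_f(y^k))_{k=0}^4$ equals $(1,0,1,0,\frac12)$ and $(1,0,1,0,-1)$.

(b) For $d=1$, the class $\{f:f\circ\log\in\mathcal L_2\}$ is local and satisfies (A1), (A2) and (A4). It contains $e^t$ but not $e^{2t}$, so it is not any $\mathcal L_n$.

(c) For $d=1$, the constants and the increasing Möbius maps satisfy every requirement except closure under addition.

We close with a statement that we have not proved. Projective substitutions were used in Section 3 to turn a bounded interval into a half-line and to move test functions. In the monotone case they may be dispensable.

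**Conjecture 4.1** *For $d=1$, Theorem 4.2 remains true if* (A3) *is assumed only for affine $\varphi$.*
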